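# The Network as a Replay Buffer: Least-Biased Distributed SGD for Identifying LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) with a constant step size $\gamma$ is biased when it runs along the trajectory of a linear time-invariant (LTI) system. In the distributed algorithm of Chang and Shahrampour, each agent suppresses this bias on its own, by replaying buffers in reverse and discarding the data between them. Communication serves to reduce the variance. We ask how much of the bias communication can remove. We show that the bias of any combination of replay orders and gossip matrices is governed by one generating function, which counts returns of a random walk on the network. We find the exact minimum of this function for every network size $m$, buffer size $B$ and gap size. The minimum is attained without any averaging: each agent replays its buffer in reverse and hands its estimate to the next agent on a ring. For symmetric noise and $\|A\|=a$, this scheme has bias $O(\gamma a^{2(m-1)B}/B)$ without discarding data. In the worst case no replay-and-gossip scheme does better, while the original algorithm with no gap has bias at least of order $\gamma/(mB)$ on every symmetric network.

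## I. Introduction

The transition matrix of a stable LTI system can be learned from one trajectory at the optimal rate by least squares [3], [4]. SGD is the natural streaming alternative, but each noise vector enters both the current update and all later states. With a constant step size, this creates a bias that iterate averaging does not remove. SGD with reverse experience replay (SGD-RER) [2] counters it by processing buffers of $B$ samples backward and dropping $u$ samples between buffers.

Chang and Shahrampour [1] extended this method to $m$ agents that observe identical systems and average their estimates through a gossip matrix. Their algorithm, DSGD-RER, gives its two ingredients separate jobs: replay controls the bias and gossip controls the variance. Their theorem takes $B=u=\Theta(\sqrt{T/\log T})$ for horizon $T$, so half of the data is dropped. In their experiments, distributed SGD without replay stalls even on the complete graph.

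However, gossip also decides which data an estimate meets next, so it acts on the bias too. *Can the network do the job of the buffer and the gap, and which joint choice of replay order and gossip is least biased?* We answer both questions.

1. We compute the leading term of the bias for every replay-and-gossip scheme (Theorem 1). For symmetric noise the remainder is controlled on the scale of that term, even when the term is exponentially small.
2. We solve the resulting design problem exactly, for all $m$, $B$ and $u$ (Theorem 2 and Corollary 3). The optimal bias decays exponentially in $m$, whereas DSGD-RER gains at most a factor of order $m$.
3. The optimal scheme still gives every agent the pooled estimation rate, with one message per agent per buffer (Theorem 4).

**Related Work:** The bias of constant-step SGD on Markovian data was exhibited in [5] and expanded in powers of the step size in [6], [7]. These works treat one stream processed in arrival order, and their additive remainders would hide the exponentially small quantities compared here. The analyses in [1], [2] give upper bounds for one replay order. To our knowledge, it was not known whether that order minimizes the bias, even for one agent. For decentralized SGD on independent data, the topology enters the first-order bias only through heterogeneity of the agents [8], and the variance depends on the whole gossip spectrum [9]. We find that with trajectory data the whole spectrum enters the first-order bias, even for identical agents.

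Our algorithm combines known ingredients. Reverse replay is from [2]. Passing estimates between agents appears in incremental adaptive filtering [10] and in federated daisy-chaining [11]. Parallel SGD [5] interleaves several estimates on one stream, so that each sees well-separated samples. Our contribution is the bias formula and the proof that this combination is optimal. For $B=1$ and $u=0$, the lower bound is closely related to Kac's formula for mean return times [12].

## II. Problem Formulation

### A. Notation

| Symbol | Meaning |
|---|---|
| $[m]$, $(x)_+$ | $\{1,\dots,m\}$ and $\max(x,0)$ |
| $\Vert\cdot\Vert$ | Euclidean or spectral norm |
| $\Vert Y\Vert_p$ | $(\mathrm E\Vert Y\Vert^p)^{1/p}$ |
| $\Vert\cdot\Vert_{\psi_1}$ | Sub-exponential norm |
| $c,C,\gamma_0$ | Positive constants depending only on $A$, $a$ and the noise law |
| $f\asymp g$ | $cg\le f\le Cg$ |

Constants, including those in $O(\cdot)$, may change from line to line. Unless stated otherwise, they do not depend on the step size, the horizon, $m$, $B$, $u$ or the scheme.

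### B. Replay-and-Gossip Schemes

Agent $k\in[m]$ observes
$$x^k_{t+1}=Ax^k_t+w^k_t ,$$
where $A\in\mathbb R^{d\times d}$ is unknown. We call the pair $(x^k_t,x^k_{t+1})$ *sample* $(k,t)$.

**Assumption 1.** $\|A\|\le a$ for some $a\in(0,1)$, and the trajectories are stationary.

**Assumption 2.** The vectors $w^k_t$, for $k\in[m]$ and $t\in\mathbb Z$, are i.i.d., centered and sub-Gaussian, with covariance $\Sigma\succ0$.

These are the assumptions of [1], with the stationary start of [2]. The state covariance is $G=\sum_{s\ge0}A^s\Sigma(A^\top)^s$. The noise is *symmetric* if $w$ and $-w$ have the same law. We set
$$\zeta:=a^2\ \text{ for symmetric noise},\qquad \zeta:=a\ \text{ otherwise}.$$

Each agent holds one estimate, starting from $A_{0,k}=0$. In round $n\ge0$, agent $j$ takes an SGD step on its sample with time index $t_j(n)\ge 0$, and then the agents communicate:
$$A_{n+1,k}=\sum_{j=1}^m[P_n]_{jk}\Big(A_{n,j}-2\gamma\big(A_{n,j}x^j_{t_j(n)}-x^j_{t_j(n)+1}\big)x^{j\top}_{t_j(n)}\Big).\tag{1}$$

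**Definition.** Let $B\ge1$ and $u\ge0$ be integers, and let $S=B+u$. A *$(B,u)$-scheme* is a deterministic choice of the maps $t_k$ and matrices $P_n$ such that:

- **(S1)** Each $P_n$ is doubly stochastic and each $t_k$ is injective.
- **(S2)** For some multiple $L$ of $B$, $P_{n+L}=P_n$ and $t_k(n+L)=t_k(n)+LS/B$ for all $n,k$.
- **(S3)** List the samples that an agent uses in order of arrival. If two of them are at least $B$ places apart, the earlier one is processed first.

Condition (S2) says that a fraction $B/S$ of the data is used. The period $L$ is arbitrary. Condition (S3) holds whenever the used samples pass through a first-in-first-out buffer of size $B$ and are processed, in any order, before they leave it.

**Problem Statement:** For $N$ a multiple of $L$, define the tail average and the *bias* of a scheme by
$$\hat A_N=\frac1{mN}\sum_{n=N+1}^{2N}\sum_{k=1}^mA_{n,k},\qquad b=\lim_{N\to\infty}\mathrm E\hat A_N-A .$$
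We want to compute $b$ and minimize it over all $(B,u)$-schemes.

**Network Structure:** The matrices $P_n$ may be directed and time-varying, and different agents may use different replay orders. DSGD-RER is the scheme with
$$t_k(hB+i)=hS+S-1-i,\qquad h\ge0,\quad 0\le i<B,\tag{2}$$
and a fixed symmetric $P_n=P$ (the matrix $\mathbf P^\tau$ of [1]). Vanilla distributed SGD is its special case $B=1$, $u=0$.

## III. Algorithm and Theoretical Results

### A. The Echo Function

The noise $w^k_t$ is independent of the other agents' states and of agent $k$'s states up to time $t$. It causes bias only if an estimate that contains it is afterwards updated with a *later* sample of the *same* agent. We call this an echo. The rate of echoes at lag $\ell\ge1$ is
$$q_\ell=\frac1{mL}\sum_{k=1}^m\sum_{i=0}^{L-1}\ \sum_{j>i:\ t_k(j)=t_k(i)+\ell}[P_iP_{i+1}\cdots P_{j-1}]_{kk}\ \in[0,1].$$
The *echo function* of the scheme is
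$$Q(z)=\sum_{\ell\ge1}q_\ell z^\ell,\qquad 0<z<1 .$$
It depends on the scheme alone. Reverse replay lowers $Q$ by processing later samples first. The network can lower it by making short returns unlikely.

### B. Relayed Reverse Experience Replay

**Algorithm 1 (Relay-RER).** For $h=0,1,2,\dots$, each agent $k$ does the following.

1. Collect the next $S$ samples and drop the first $u$.
2. Take $B$ local SGD steps on the remaining samples, in reverse order.
3. Send the estimate to agent $k+1$, and replace it by the one received from agent $k-1$ (indices modulo $m$).

After $2N$ rounds, agent $k$ outputs $\hat A^k_N=\frac BN\sum_{h:\,N<hB\le 2N}A_{hB,k}$.

This scheme uses the order (2). Its matrix $P_n$ is the cyclic shift at the end of each buffer and the identity otherwise. An estimate returns to an agent only after $m$ buffers, so it experiences a gap of $mS-B$ samples. When $u=0$, the other estimates use all the samples in that gap.

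The ring need not be physical. The vertices of any connected graph can be ordered cyclically so that consecutive vertices are at most three hops apart [13].

### C. Theoretical Guarantees

Define
$$K_\ell=\Sigma(A^\top)^{\ell-1}\big[G(A^\top)^\ell+\operatorname{tr}(A^\ell G)\,I\big]G^{-1}.$$

**Theorem 1 (Bias of a scheme).** *Let Assumptions 1–2 hold and let $\gamma\le\gamma_0$. For every $(B,u)$-scheme, the bias exists and satisfies $\|b\|\le C\gamma Q(\zeta)$. Moreover,*
$$\Big\|b+2\gamma\sum_{\ell\ge1}q_\ell K_\ell\Big\|\le C\gamma\,Q(\zeta)\Big(\sqrt\gamma+\gamma B+\gamma\log\big(e+1/Q(\zeta)\big)\Big).\tag{3}$$

**Theorem 2 (The optimal scheme).** *For all $m,B\ge1$, $u\ge0$ and $z\in(0,1)$, every $(B,u)$-scheme satisfies*
$$Q(z)\ \ge\ Q^\star(z):=\frac{z^{mS-B+1}}{B\,(1-z^{mS})}\Big(\frac{1-z^B}{1-z}\Big)^2 .\tag{4}$$
*Relay-RER attains equality for all $z$ simultaneously.*

For general $A$, the terms $q_\ell K_\ell$ can cancel. They cannot cancel in the following class, which contains the system simulated in [1].

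**Corollary 3.** *Let Assumptions 1–2 hold, with $A$ symmetric positive definite, $a=\|A\|$, $\Sigma=\sigma^2I$ and symmetric noise. Let $b^\star$ be the bias of Relay-RER. If $\gamma mS\le c$, then every $(B,u)$-scheme satisfies $\|b\|\asymp\gamma Q(a^2)$ and*
$$\|b\|\ge\big(1-C(\sqrt\gamma+\gamma mS)\big)\|b^\star\|,\qquad\text{where}\quad\|b^\star\|\asymp\frac{\gamma\,a^{2(mS-B)}}{B}.$$

**Theorem 4 (Estimation error).** *Let Assumptions 1–2 hold and let $\gamma\le\gamma_0$. For every $(B,u)$-scheme and every multiple $N$ of $L$,*
$$\|\hat A_N-A-b\|_2\le C\big((mN)^{-1/2}+e^{-c\gamma N}\big).\tag{5}$$
*If $\gamma mB\le1$, then each agent's own output in Relay-RER (where $L=B$) satisfies*
$$\|\hat A^k_N-A\|_2\le C\Big((mN)^{-1/2}+\frac{\gamma\,\zeta^{mS-B}}{B}+e^{-c\gamma N}\Big).\tag{6}$$

**Remark 1 (DSGD-RER).** Counting pairs in (2) gives
$$Q(z)=\frac1{mB}\sum_{h\ge1}\sum_{|i|<B}(B-|i|)\,z^{hS+i}\operatorname{tr}P^{hB-i}.\tag{7}$$
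For symmetric $P$, even powers have trace at least $1$. So for $B\ge2$, the term $h=1$, $i=2-B$ gives $Q(z)\ge2z^{u+2}/(mB)$. In the setting of Corollary 3, the bias of DSGD-RER is therefore at least $c\gamma a^{2u}/(mB)$, for every topology and every number of gossip steps. The complete graph attains this order. For $m=1$, Relay-RER has the same updates as SGD-RER, so Theorem 2 also shows that the replay order of [2] is optimal.

**Remark 2 (No replay).** For $B=1$, $u=0$ and a fixed $P$ with eigenvalues $\lambda_i$,
$$Q(z)=\frac1m\sum_{i=1}^m\frac{z\lambda_i}{1-z\lambda_i}.\tag{8}$$
Let $P$ be symmetric and $m\ge2$. The eigenvalues other than $\lambda_1=1$ sum to at least $-1$, and the summand is convex and increasing. Hence
$$Q(z)\ge \frac{z^2}{(1-z)(m-1+z)},$$
with equality for the complete graph without self-loops. Thus no fixed symmetric network lowers the error floor observed in [1] by more than a factor of order $m$. The directed ring has $Q(z)=z^m/(1-z^m)$. It is optimal even though its second singular value is $1$, the worst value for the connectivity measure used in [1].

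**Remark 3 (Memory needed to keep all the data).** In the setting of Corollary 3, take $u=0$, $m\ge2$ and $\gamma=c/(mB)$. The least possible bias falls to the statistical level $(mN)^{-1/2}$ at
$$(m-1)B=(1+o(1))\frac{\log N}{4\log(1/a)},\qquad N\to\infty .$$
A logarithmic number of stored samples in the *whole network* is therefore necessary and sufficient. With logarithmically many agents, no replay is needed. DSGD-RER with the same step size and no gap needs $m^3B^4\ge cN$.

## IV. Numerical Illustration

**Setup:** The experiments of [1] have $\|A\|=0.9$. The table evaluates $Q(0.81)$ with $u=0$ from (4), (7) and (8). Its entries are values of these formulas, not simulation results.

| Scheme | $B$ | $m=5$ | $m=30$ |
|---|---|---|---|
| No communication | 1 | 4.26 | 4.26 |
| Undirected ring, self-weight 0.3 | 1 | 1.07 | 0.994 |
| Complete graph | 1 | 0.853 | 0.142 |
| Best symmetric matrix | 1 | 0.718 | 0.116 |
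| Relay-RER | 1 | 0.535 | $1.8\times10^{-3}$ |
| DSGD-RER, complete graph | 10 | 0.394 | 0.066 |
| Relay-RER | 10 | $3.8\times10^{-4}$ | $5\times10^{-27}$ |

**Performance:** With five agents, relaying alone or replay alone improves on the complete graph by a factor of about two. Together they improve on it by a factor of more than 2000, because $m-1$ and $B$ multiply in the exponent.

## V. Conclusion

We determined the bias of replay-and-gossip schemes for LTI identification and found a scheme that minimizes it. The network can replace both the gap and the buffer, provided that estimates are passed on rather than averaged symmetrically.

The lower bound compares schemes at a common step size. It does not cover methods that store several estimates per agent, reuse samples, choose the order from the data, or use negative weights, such as the extrapolation in [6]. We also did not track how the constants depend on $d$ and $1-a$, as [2] does for its leading term. Both extensions remain open here.

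## VI. Appendix

### A. Notations and Proof Sketch

Put $\eta=2\gamma$ and $\Lambda=I-\eta G$. Let $(Z_n)$ be a Markov chain on $[m]$, independent of the data, with $Z_0$ uniform and transition matrices $P_n$. By (S1), every $Z_n$ is uniform.

Let $X_n$ and $W_n$ be the state and the noise of sample $(Z_n,t_{Z_n}(n))$. Along any path these samples are distinct. Define
$$\Pi_{i,n}=(I-\eta X_iX_i^\top)\cdots(I-\eta X_{n-1}X_{n-1}^\top),\qquad \Gamma_{i,n}=\mathrm E\big[W_iX_i^\top\Pi_{i+1,n}\mid Z\big],$$
where an empty product is $I$. Unrolling (1) gives
$$A_{n,k}-A=\mathrm E\Big[-A\,\Pi_{0,n}+\eta\sum_{i=0}^{n-1}W_iX_i^\top\Pi_{i+1,n}\ \Big|\ Z_n=k,\ \text{data}\Big].\tag{9}$$

Call $(i,j)$ an *echo pair* if $i<j$, $Z_i=Z_j$, and $\ell_{ij}:=t_{Z_j}(j)-t_{Z_i}(i)\ge1$. For fixed $i$, these lags are distinct. Let $\rho_i(z)=\sum_jz^{\ell_{ij}}$, where the sum is over echo pairs. Then $\mathrm E\rho_i(z)$ is $L$-periodic in $i$, and its mean over a period is $Q(z)$. Finally, set
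$$\kappa=\frac1B\sum_{|i|<B}(B-|i|)z^i=\frac{z^{1-B}}{B}\Big(\frac{1-z^B}{1-z}\Big)^2,\qquad\text{so that}\quad Q^\star(z)=\kappa\sum_{h\ge1}z^{hmS}.$$

Equation (9) reduces the network to SGD along a single path. The proofs then rest on three lemmas, proved in Section VII. Lemma 5 bounds the echoes of every path from below. Lemma 6 shows that $\Pi_{i,n}$ contracts and stays close to $\Lambda^{n-i}$, whatever the order of the samples. Lemma 7 expresses $\Gamma_{i,n}$ through echo pairs.

### B. Proofs of the Main Results

**Proof of Theorem 1.**

**(I) Existence of the bias.** By (S2) and stationarity, $\mathrm E\Gamma_{i+L,n+L}=\mathrm E\Gamma_{i,n}$. Use this identity to define $\mathrm E\Gamma_{i,n}$ for $i<0$. Lemma 6 and Hölder's inequality give $\|\Gamma_{i,n}\|\le Ce^{-c\eta(n-i)}$. Averaging (9) over $k$,
$$\frac1m\sum_k\mathrm EA_{n,k}-A=\eta\sum_{i=-\infty}^{n-1}\mathrm E\Gamma_{i,n}+O(e^{-c\eta n}).$$
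The sum is $L$-periodic in $n$. Therefore
$$b=\frac\eta L\sum_{i=0}^{L-1}\sum_{n>i}\mathrm E\Gamma_{i,n},\qquad\|\mathrm E\hat A_N-A-b\|\le Ce^{-c\eta N}.\tag{10}$$

**(II) Reduction to echo pairs.** Insert Lemma 7, which defines the matrices $M_{\ell,r}$, into (10). We have $\sum_{n>j}\Lambda^{n-1-j}=(\eta G)^{-1}$ and $\sum_{n>i}e^{-c\eta(n-i)}\le C/\eta$. Hence
$$b=-\frac\eta L\sum_{i=0}^{L-1}\mathrm E\sum_{j:\,(i,j)\text{ echo}}M_{\ell_{ij},\,j-i-1}\,G^{-1}+O\big(\eta^{3/2}Q(\zeta)\big).\tag{11}$$
Since $\|M_{\ell,r}\|\le Ca^{2\ell}$, this proves $\|b\|\le C\eta Q(\zeta)$.

**(III) The leading term.** Let $(i,j)$ be an echo pair of lag $\ell$ at agent $k$. Consider the samples that agent $k$ processes strictly between rounds $i$ and $j$. At most $\ell-1$ of them have times between $t_k(i)$ and $t_k(j)$. By (S3), at most $B-1$ arrived before $t_k(i)$, and at most $B-1$ arrived after $t_k(j)$. Thus $j-i-1\le\ell+2B$.

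By (15), replacing each $M_{\ell,j-i-1}G^{-1}$ in (11) by $K_\ell$ costs at most
$$C\eta^2\sum_\ell q_\ell\zeta^\ell(\ell+B),$$
and turns the main term into $-\eta\sum_\ell q_\ell K_\ell$. Theorem 2, whose proof does not use Theorem 1, gives $Q(\zeta)>0$. Let $\ell_0=2\log(e+1/Q(\zeta))/\log(1/\zeta)$, so that $\zeta^{\ell_0/2}\le Q(\zeta)$. Since $q_\ell\le1$,
$$\sum_\ell\ell q_\ell\zeta^\ell\le\ell_0Q(\zeta)+\zeta^{\ell_0/2}\sum_\ell\ell\zeta^{\ell/2}\le(\ell_0+C)Q(\zeta).$$
This proves (3). ∎

The output in [1] averages only over the ends of buffers. For $L=B$ and $\gamma B\le1$, Theorem 1 also holds for the network average of that output. In (10), remove the factor $1/L$ and restrict $n$ to multiples of $B$. The two sums in step (II) then become $(\eta BG)^{-1}(I+O(\eta B))$ and $O(1/(\eta B))$. The extra error is absorbed in (3).

**Proof of Theorem 2.**

**(I) Equality for Relay-RER.** The walk stays at one agent for a buffer and returns every $m$ buffers. There are no echo pairs within a buffer. Two buffers that are $hm$ apart produce $B-|i|$ echo pairs of lag $hmS+i$, for each $|i|<B$. So the sum of $\rho_n(z)$ over the rounds of any buffer is $B\kappa\sum_hz^{hmS}=BQ^\star(z)$.

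**(II) The lower bound.** Fix a scheme and a path $Z_0,\dots,Z_{N-1}$. By (S2), all visited samples have times in $[0,T_N]$, where $T_N$ does not depend on the path and $T_N/N\to S/B$.

Let $s^k_1<\dots<s^k_{n_k}$ be the times of the visited samples of agent $k$, so that $\sum_kn_k=N$. Order these samples by the round in which they are processed. They form a sublist of the list in (S3), so this order satisfies the hypothesis of Lemma 5. Its ascents are echo pairs. Hence
$$\sum_{n<N}\rho_n(z)\ge\kappa\sum_{h\ge1}\ \sum_{k=1}^m\sum_{i=1}^{n_k-hB}z^{s^k_{i+hB}-s^k_i}.$$
Fix $h$ with $mhB<N$. The inner double sum has at least $N-mhB$ terms. By telescoping, their exponents add up to at most $mhBT_N$. Jensen's inequality bounds the double sum below by
$$(N-mhB)\,z^{mhBT_N/(N-mhB)}.$$
This bound is the same for every path. Take expectations, divide by $N$, keep the terms $h\le H$, and let $N\to\infty$. We get $Q(z)\ge\kappa\sum_{h\le H}z^{hmS}$. Letting $H\to\infty$ proves (4). ∎

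**Proof of Corollary 3.** Let $a=a_1\ge\dots\ge a_d>0$ be the eigenvalues of $A$. In an eigenbasis of $A$, we have $G=\operatorname{diag}(\sigma^2/(1-a_i^2))$. The matrix $\mathcal K=\sum_\ell q_\ell K_\ell$ is then diagonal, with entries
$$\frac{\sigma^2}{a_i}\Big[Q(a_i^2)+\sum_{j=1}^d\frac{1-a_i^2}{1-a_j^2}\,Q(a_ia_j)\Big].$$
Thus $\|\mathcal K\|\asymp Q(a^2)$, and by Theorem 2, Relay-RER minimizes every entry.

Since $\kappa\ge1$, we have $Q(a^2)\ge a^{2mS}$, so the logarithm in (3) is at most $CmS$. Uniformly over schemes, (3) now gives
$$\|b\|=\eta\|\mathcal K\|\big(1+O(\sqrt\gamma+\gamma mS)\big).$$
The claims follow because $Q^\star(a^2)\asymp a^{2(mS-B)}/B$. ∎

**Proof of Theorem 4.**

**(I) The variance.** Both outputs have the form $Y=\sum_{n\le2N}\sum_k\omega_{n,k}A_{n,k}$ with deterministic weights $\omega_{n,k}\ge0$. Define
$$\Omega_{i,k}=\sum_{n>i}\sum_{k'}\omega_{n,k'}[P_i\cdots P_{n-1}]_{kk'}\,e^{-c\eta(n-i)} ,$$
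which vanishes for $i\ge2N$. For $\hat A_N$, the weights are at most $1/(mN)$, so $\Omega_{i,k}\le C/(\eta mN)$. In Relay-RER, a given estimate enters a given agent's output once every $mB$ rounds. Hence
$$\Omega_{i,k}\le\frac BN\Big(1+\frac1{c\eta mB}\Big),$$
which is again at most $C/(\eta mN)$ when $\gamma mB\le1$.

By (9) and Lemma 6, $\|A_{n,k}-A\|_8\le C$. Replace one noise vector $w^k_s$ by an independent copy, and mark the resulting quantities with primes. The differences $\Delta_{n,j}=A'_{n,j}-A_{n,j}$ satisfy
$$\Delta_{n+1,k'}=\sum_j[P_n]_{jk'}\big(\Delta_{n,j}(I-\eta x'x'^\top)+\eta R_{n,j}\big),$$
$$R_{n,j}=w'x'^\top-wx^\top-(A_{n,j}-A)(x'x'^\top-xx^\top),$$
where $x,w$ belong to sample $(j,t_j(n))$. We have $R_{n,j}=0$ unless $j=k$ and $t_k(n)\ge s$. In that case $\|R_{n,k}\|_4\le Ca^{t_k(n)-s}$. Unrolling over paths and applying Lemma 6 to the primed data gives
$$\|Y'-Y\|_2\le C\eta\sum_{i:\,t_k(i)\ge s}a^{t_k(i)-s}\,\Omega_{i,k}.$$

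The Efron–Stein inequality [15, Theorem 3.1] bounds the variance of a function of independent variables by half the sum of the expected squared changes under such replacements. It extends to countably many variables by martingale convergence. Apply it to each entry of $Y$, then use Cauchy–Schwarz and the injectivity of $t_k$:
$$\|Y-\mathrm EY\|_2^2\le C\eta^2\sum_{k=1}^m\sum_{i<2N}\Omega_{i,k}^2\le\frac C{mN}.$$
Together with (10), this proves (5).

**(II) The mean of a local output.** By (15) and (16), $\|\Gamma_{i,n}\|\le C\eta e^{-c\eta(n-i)}\rho_i(\zeta)$. In Relay-RER, $\rho_i(\zeta)$ sums to $BQ^\star(\zeta)$ over each buffer. So (9) gives
$$\|\mathrm EA_{n,k}-A\|\le Ce^{-c\eta n}+C\eta^2BQ^\star(\zeta)\Big(1+\frac1{\eta B}\Big)\le Ce^{-c\eta n}+C\eta Q^\star(\zeta).$$
With step (I), this proves (6). ∎

## VII. Supplementary Material

### A. An Inequality for Replay Orders

Given a linear order $\prec$ on $[n]$, call a pair $i<j$ an *ascent* if $i\prec j$, and an *inversion* otherwise.

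**Lemma 5.** *Suppose that $i\prec j$ whenever $j\ge i+B$. Then for all integers $s_1<\dots<s_n$ and all $z\in(0,1)$,*
$$\sum_{\text{ascents }(i,j)}z^{s_j-s_i}\ \ge\ \kappa\sum_{h\ge1}\sum_{i=1}^{n-hB}z^{s_{i+hB}-s_i}.\tag{12}$$

*Proof.* For $B=1$ the two sides are equal, and for $n\le B$ the right side is zero. So let $n>B\ge2$.

We first treat the case $s_i=i$. Let $\mu_r$ be the number of ascents with $j-i=r$. The two sides of (12) are $\sum_{r\ge1}\mu_rz^r$ and $\sum_{r\ge1}\mu^\star_rz^r$, where
$$\mu_r^\star=\sum_{h\ge1}\Big(1-\frac{|r-hB|}B\Big)_+(n-hB)_+ .$$
Since $z^r$ is decreasing, summation by parts reduces the claim to
$$\sum_{r\le R}\mu_r\ge\sum_{r\le R}\mu_r^\star\qquad\text{for all }R\ge1.\tag{13}$$

*Step 1: $R\le B-1$.* In this range $\mu^\star_r=r(n-B)/B$. If $(i,i+r+r')$ is an ascent, then so is at least one of $(i,i+r)$ and $(i+r,i+r+r')$. Hence $\mu_{r+r'}\le\mu_r+\mu_{r'}$.

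Put $V_R=\sum_{r\le R}\mu_r$. Summing $\mu_{R+1}\le\mu_r+\mu_{R+1-r}$ over $r\in[R]$ gives $R\mu_{R+1}\le2V_R$. This shows that $V_R/(R(R+1))$ is nonincreasing. Since $\mu_B=n-B$, it also shows that $2V_{B-1}\ge(B-1)(n-B)$. So for $R\le B-1$,
$$V_R\ge \frac{R(R+1)(n-B)}{2B},$$
which is (13).

*Step 2: $R\ge B$.* For $r\ge B$ we have $\mu_r=(n-r)_+$. In this range, $\mu^\star_r$ is the linear interpolation of this convex function between multiples of $B$. Thus $\mu_r\le\mu_r^\star$, and it suffices to prove (13) for $R=\infty$.

Write $n=HB+\nu$ with $0\le\nu<B$. Then
$$\sum_r\mu_r^\star=B\sum_{h\ge1}(n-hB)_+=\binom n2-H\binom B2-\binom\nu2 .$$
So we must show that there are at most $H\binom B2+\binom\nu2$ inversions.

No inversion lies within a residue class modulo $B$. Take two classes and list their union in increasing order. The classes alternate, and elements two places apart differ by exactly $B$. Hence only neighbors in the list can be inverted. Two such inversions cannot share an element, because transitivity would then invert a pair at distance $B$. The number of inversions between two classes is therefore at most the size of the smaller class. There are $\nu$ classes of size $H+1$, and the others have size $H$. Summing over pairs of classes gives the required bound.

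*Step 3: general $s_i$.* Independently for each $i$, cut $[n]$ between $i$ and $i+1$ with probability $1-z^{s_{i+1}-s_i-1}$. Write $i\sim j$ if $i$ and $j$ lie in the same piece. For $i<j$, this has probability $z^{s_j-s_i-(j-i)}$. Apply the case already proved to each piece and add the results:
$$\sum_{\text{ascents }(i,j)}z^{j-i}\,\mathbf 1\{i\sim j\}\ \ge\ \kappa\sum_{h\ge1}\sum_{i=1}^{n-hB}z^{hB}\,\mathbf 1\{i\sim i+hB\}.$$
Taking expectations gives (12). ∎

### B. Matrix Products in an Arbitrary Sample Order

**Lemma 6.** *Let $X_0,X_1,\dots$ be the states of any fixed sequence of distinct samples. Let $\tilde X_r$ be random vectors, for example $\tilde X_r=X_r$, such that*
$$\Xi:=\sum_r\|\tilde X_r\tilde X_r^\top-X_rX_r^\top\|\quad\text{satisfies}\quad\|\Xi\|_{\psi_1}\le C .$$
*Let $\tilde\Pi_{i,n}$ be the product $\Pi_{i,n}$ formed from the $\tilde X_r$. For each $p\ge1$ and $\gamma\le\gamma_0$, with constants that may also depend on $p$,*
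$$\|\tilde\Pi_{i,n}\|_p\le Ce^{-c\eta(n-i)},\qquad\|\tilde\Pi_{i,n}-\Lambda^{n-i}\|_p\le C\sqrt\eta\,e^{-c\eta(n-i)}.$$

*Proof.* We may take $i=0$. Let $D_r=X_rX_r^\top-G$.

*Step 1: concentration.* We claim that for any finite index set $J$ and deterministic matrices $H_r$ with entries in $[-1,1]$,
$$\mathrm E\exp\Big(\theta\sum_{r\in J}\langle H_r,D_r\rangle\Big)\le e^{C\theta^2|J|},\qquad|\theta|\le c.\tag{14}$$
Expand $x^k_t=\sum_{\alpha\ge0}A^\alpha w^k_{t-1-\alpha}$. The sum in (14) becomes $\sum_{\alpha,\beta\ge0}a^{\alpha+\beta}Y_{\alpha\beta}$, where sample $r=(k,t)$ contributes to $Y_{\alpha\beta}$ the term
$$a^{-\alpha-\beta}\big\langle H_r,\ A^\alpha\big(w^k_{t-1-\alpha}w^{k\top}_{t-1-\beta}-\mathbf 1\{\alpha=\beta\}\Sigma\big)(A^\top)^\beta\big\rangle .$$
Each such term is centered and has $\psi_1$-norm at most $C$. Its moment generating function is therefore at most $e^{C\theta^2}$ for $|\theta|\le c$ [14, Section 2.7].

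If $\alpha=\beta$, the terms are independent. Otherwise, splitting them by the parity of $\lfloor t/|\alpha-\beta|\rfloor$ gives two families, each consisting of independent terms. Using Cauchy–Schwarz in the second case, we get $\mathrm Ee^{\theta Y_{\alpha\beta}}\le e^{C\theta^2|J|}$. Jensen's inequality with weights $(1-a)^2a^{\alpha+\beta}$ then gives (14).

*Step 2: contraction.* Let $\lambda$ be the least eigenvalue of $G$, let $\bar g=\operatorname{tr}G$, and let $\delta=\lambda/(2\bar g^2)$. Split $\{0,\dots,n-1\}$ into consecutive windows of length $\lfloor\delta/\eta\rfloor$, the last possibly shorter. For small $\eta$, there are at most $1+C\eta n$ windows.

For a window $\mathcal W$, put
$$s=\eta|\mathcal W|\le\delta,\qquad y=\eta\Big|\sum_{r\in\mathcal W}(\tilde X_r\tilde X_r^\top-G)\Big|_1,$$
where $|\cdot|_1$ is the sum of the absolute entries. Then $\eta\sum_{r\in\mathcal W}\|\tilde X_r\|^2\le s\bar g+y$. Expand the product over $\mathcal W$ in powers of $\eta$, and separate the terms of degree at most one. The norm of the product is at most
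$$(1-s\lambda+y)+\big(e^{s\bar g+y}-1-s\bar g-y\big)=e^y\big(e^{s\bar g}-e^{-y}s(\bar g+\lambda)\big).$$
We have $e^{s\bar g}\le1+s\bar g+s\lambda/2$, $e^{-y}\ge1-y$ and $s(\bar g+\lambda)\le1$. So this bound is at most $e^y(1-s\lambda/2+y)\le e^{2y-s\lambda/2}$. Multiplying over the windows,
$$\|\tilde\Pi_{0,n}\|\le\exp\big(-\eta\lambda n/2+2\eta F+C\eta\,\Xi\big),\qquad F=\sum_{\mathcal W}\Big|\sum_{r\in\mathcal W}D_r\Big|_1 .$$

The variable $F$ is a maximum of at most $2^{d^2(1+C\eta n)}$ sums of the type in (14), one for each choice of signs. Hence $\mathrm Ee^{\sqrt\eta F}\le e^{C(1+\eta n)}$. When $4p\sqrt\eta\le1$, Jensen's inequality gives $\mathrm Ee^{4p\eta F}\le e^{4pC\sqrt\eta(1+\eta n)}$. Also, $\mathrm Ee^{2pC\eta\Xi}\le2$ for small $\eta$. By Cauchy–Schwarz, $\|\tilde\Pi_{0,n}\|_p\le Ce^{-\eta\lambda n/4}$ for small $\eta$.

*Step 3: comparison with $\Lambda^n$.* Let $U_r=\sum_{j<r}(\tilde X_j\tilde X_j^\top-G)$. Using (14) with $\theta=\pm c/\sqrt r$ and the bound on $\Xi$, we get $\|U_r\|_{3p}\le C\sqrt r$. Telescoping and summation by parts give, for $n\ge1$,
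$$\begin{aligned}\tilde\Pi_{0,n}-\Lambda^n&=-\eta\sum_{r=0}^{n-1}\tilde\Pi_{0,r}(U_{r+1}-U_r)\Lambda^{n-1-r}\\&=-\eta\,\tilde\Pi_{0,n-1}U_n-\eta^2\sum_{r=1}^{n-1}\tilde\Pi_{0,r-1}\big(\tilde X_{r-1}\tilde X_{r-1}^\top U_r-U_rG\big)\Lambda^{n-1-r}.\end{aligned}$$
Apply Hölder's inequality and Step 2 with exponent $3p$. The $L^p$ norm of this expression is at most
$$C\eta\sqrt n\,(1+\eta n)e^{-c\eta n}\le C\sqrt\eta\,e^{-c\eta n/2}.\qquad∎$$

### C. The Mean Effect of One Noise Vector

Let $x$ be a stationary state and $w$ an independent noise vector. Put $f_\ell=A^{\ell-1}w$ and $g_\ell=A^\ell x$, and define
$$M_{\ell,r}=\mathrm E\big[wx^\top\Lambda^r(f_\ell g_\ell^\top+g_\ell f_\ell^\top)\big].$$
Independence gives
$$\mathrm E[wx^\top f_\ell g_\ell^\top]=\Sigma(A^\top)^{\ell-1}G(A^\top)^\ell,\qquad \mathrm E[wx^\top g_\ell f_\ell^\top]=\operatorname{tr}(A^\ell G)\,\Sigma(A^\top)^{\ell-1}.$$
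Together with $\|\Lambda^r\|\le e^{-c\eta r}$ and $\|\Lambda^r-I\|\le C\eta r$, this shows that
$$M_{\ell,0}G^{-1}=K_\ell,\qquad\|M_{\ell,r}\|\le Ca^{2\ell}e^{-c\eta r},\qquad\|M_{\ell,r}-M_{\ell,0}\|\le C\eta r\,a^{2\ell}.\tag{15}$$

**Lemma 7.** *Fix a path $Z$ and rounds $i<n$. Let $J$ be the set of $j<n$ such that $(i,j)$ is an echo pair, and write $\ell_j=\ell_{ij}$. For $\gamma\le\gamma_0$,*
$$\Big\|\Gamma_{i,n}+\eta\sum_{j\in J}M_{\ell_j,\,j-i-1}\Lambda^{n-1-j}\Big\|\le C\eta^{3/2}e^{-c\eta(n-i)}\rho_i(\zeta).\tag{16}$$

*Proof.* Let $(k,t)$ be the sample of round $i$, and take $x=x^k_t$ and $w=w^k_t$. For $j\in J$,
$$X_j=f_{\ell_j}+g_{\ell_j}+y_j,$$
where $y_j$ is a linear function of the noise vectors $w^k_s$ with $s>t$. Every other state in $\Pi_{i+1,n}$ belongs to another agent or has time less than $t$. So three objects are mutually independent: the vector $w$, the family $(y_j)$, and the family consisting of $x$ and these other states.

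For $\alpha,\beta\in[-1,1]$, replace each $X_j$ with $j\in J$ by
$$\tilde X_j=\alpha f_{\ell_j}+\beta g_{\ell_j}+y_j ,$$
and leave the other states unchanged. Define the matrix polynomial
$$\phi(\alpha,\beta)=\mathrm E\big[wx^\top\tilde\Pi_{i+1,n}\big],\qquad\text{so that}\quad\Gamma_{i,n}=\phi(1,1).$$
The lags are distinct and $\|\tilde X_j-X_j\|\le2a^{\ell_j-1}(\|w\|+\|x\|)$. Hence $\|\Xi\|_{\psi_1}\le C$, and Lemma 6 applies uniformly in $\alpha,\beta$.

*General noise.* Since $w$ is centered and independent of the rest, $\phi(0,1)=0$. So $\Gamma_{i,n}=\int_0^1\partial_\alpha\phi(\alpha,1)\,d\alpha$, where
$$\partial_\alpha\tilde\Pi_{i+1,n}=-\eta\sum_{j\in J}\tilde\Pi_{i+1,j}\big(f_{\ell_j}\tilde X_j^\top+\tilde X_jf_{\ell_j}^\top\big)\tilde\Pi_{j+1,n}.$$
Replace the two products by $\Lambda^{j-i-1}$ and $\Lambda^{n-1-j}$. By Lemma 6 and Hölder's inequality, this changes $\partial_\alpha\phi$ by at most $C\eta^{3/2}e^{-c\eta(n-i)}\sum_ja^{\ell_j}$.

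In what remains, the part $\alpha f_{\ell_j}+y_j$ of $\tilde X_j$ gives terms that are linear in $x$. They have mean zero, because $x$ is centered and independent of $(w,y_j)$. The part $g_{\ell_j}$ gives $-\eta M_{\ell_j,j-i-1}\Lambda^{n-1-j}$. This proves (16) with $\zeta=a$.

*Symmetric noise.* Changing the sign of $w$ shows that $\phi(-\alpha,\beta)=-\phi(\alpha,\beta)$. The product depends on $\tilde X_j$ only through $\tilde X_j\tilde X_j^\top$, so changing the signs of all the $y_j$ shows that $\phi(-\alpha,-\beta)=\phi(\alpha,\beta)$. Thus $\phi$ is odd in each argument, and
$$\Gamma_{i,n}=\int_0^1\!\!\int_0^1\partial_\alpha\partial_\beta\phi\ d\alpha\,d\beta .$$
The terms of $\partial_\alpha\partial_\beta\tilde\Pi_{i+1,n}$ in which both derivatives act on the same factor sum to
$$-\eta\sum_{j\in J}\tilde\Pi_{i+1,j}\big(f_{\ell_j}g_{\ell_j}^\top+g_{\ell_j}f_{\ell_j}^\top\big)\tilde\Pi_{j+1,n}.$$
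Replacing the products by powers of $\Lambda$ gives the main term of (16), with error at most $C\eta^{3/2}e^{-c\eta(n-i)}\sum_ja^{2\ell_j}$.

In the remaining terms, the derivatives act on two different factors. By Lemma 6 and Hölder's inequality, these terms contribute at most $C\eta^2e^{-c\eta(n-i)}\big(\sum_ja^{\ell_j}\big)^2$. Since the lags are distinct,
$$\Big(\sum_ja^{\ell_j}\Big)^2\le(1-a)^{-2}\max_ja^{2\ell_j}\le C\rho_i(a^2).$$
This proves (16) with $\zeta=a^2$. ∎
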